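\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\K}{\mathsf K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tiid}{T_{\mathrm{iid}}}
\newcommand{\Tfull}{T_{\mathrm{full}}}
\allowdisplaybreaks

\title{How Long Does an In-Context Learner Remember a Context Tree?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers pretrained on variable-order Markov chains (VOMCs) come close to the Bayes predictor for the context-tree weighting prior. We ask what this predictor retains of its prompt when it generates text from a sliding window of $N$ tokens. Over an alphabet of size $A\ge3$, a learner of fixed-order chains forgets its prompt after order $N^2$ tokens. The VOMC learner needs order $N^2\ln N$ tokens if $A=3$ and order $N^{(A+1)/2}$ if $A\ge4$; we prove matching upper and lower bounds. For $A\ge4$ we also determine what is remembered in between. It is exactly the largest subtree of the prompt's context tree whose leaves form a finite-state machine. The remaining branches and all transition probabilities are redrawn from the prior. The proofs combine a forward--backward martingale bound, a min-cut property of finite-state trees, and a path argument that passes through repetition loops.
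\end{abstract}

\section{INTRODUCTION}

Markov sources are a standard test bed for the in-context learning of transformers, because the optimal predictor is known exactly \citep{edelman,feder}. \citet{zhou} moved from fixed-order Markov chains (FOMCs) to variable-order Markov chains (VOMCs), where the learner must infer a context tree as well as its transition probabilities. They found that trained transformers stay close to Bayesian context-tree weighting (CTW) \citep{willems,kontoyiannis} throughout a window of $N$ tokens, and they gave transformer constructions for it.

Those results concern a learner that reads text produced by the source. A language model also writes. Suppose that the Bayes predictor receives a prompt of $N$ tokens and then samples from its own predictions, always conditioning on the last $N$ tokens. After $N$ steps the prompt has left the window, and its tree lives on only in the model's own output. How long does that tree last?

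Different branches turn out to have very different lifetimes, even at the same depth.
\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
Take an alphabet of size $A\ge4$ and a source that looks back one symbol, or two symbols if the last one is $a$. Add one of the following rules.

\smallskip
\emph{After $ba$, look back three symbols.} This is forgotten after order $N^2$ tokens.

\emph{After $aa$, look back three symbols.} This lasts for $N^{(A+1)/2}$ tokens, up to logarithmic factors.
\end{minipage}}
\end{center}
Informally, sampling noise moves the transition probabilities across the simplex in about $N^2$ steps. On the way, the probability that $a$ follows $b$ reaches zero. The string $ba$ then disappears from the window, and with it all evidence for the first rule. Making $aa$ disappear requires $A-1$ different probabilities to vanish together, which is far rarer.

The general distinction is combinatorial. An internal node is long-lived exactly when all of its substrings are internal nodes too. These nodes form the largest finite-state subtree of the context tree, which we call its \emph{core}.

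\paragraph{Main Contributions.} The general mixing bound for a language model with a finite window \citep{zekri} is exponential in $N$. We obtain the true orders for VOMCs. Earlier work is discussed in Appendix~\ref{app:related}.
\begin{enumerate}
\item We determine the time at which the prompt is forgotten, up to constant factors. It is $N^2\ln N$ for the ternary alphabet used by \citet{zhou}, and $N^{(A+1)/2}$ for larger alphabets. For FOMCs it is $N^2$, so the longer memory comes from learning the structure.
\item For $A\ge4$, we prove that between the two time scales the generated window looks like a sample from a fresh source, drawn from the prior conditioned on the core of the prompt's tree.
\item We prove that any $A-2$ edges can be removed from a finite-state context tree without cutting off the evidence for one of its splits. This explains the exponent.
\end{enumerate}

\noindent\textbf{Notation:} Strings over the alphabet $\cA$ are written in time order, and $()$ is the empty string. Substrings are contiguous. We put $A=|\cA|$ and $\kappa=(A-1)/2$. The Hellinger distance is $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. The alphabet size $A\ge3$, the maximum order $D\ge1$ and the prior are fixed, and $N$ is large. We write $x\ll y$ if $x/y\to0$ as $N\to\infty$. The symbols $C$ and $\gamma$ denote positive constants, large and small respectively, which do not depend on $N$ and may change between occurrences.

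\section{PRELIMINARIES}

\paragraph{Variable-order Markov Chains.} A context tree $T$ is specified by its set of internal nodes, which is a set of strings of length less than $D$ that is closed under taking suffixes. The children of an internal node $s$ are the strings $bs$ with $b\in\cA$. The set of leaves is $\cL(T)$. The tree $\Tiid$ has the single leaf $()$, and $\Tfull$ has leaf set $\cA^D$. We reserve the word \emph{context} for elements $u$ of $\cA^D$. Exactly one leaf, denoted $T(u)$, is a suffix of $u$.

A source $\theta$ consists of a tree $T$ and a distribution $p_r$ on $\cA$ for every leaf $r$. In context $u$, the next symbol has law $\theta_u=p_{T(u)}$. Under the CTW prior $\pi$, the tree is drawn from a branching process, and the $p_r$ are independent $\mathrm{Dir}(\frac12,\dots,\frac12)$ vectors. The only property of the tree prior that we use is that $\pi(T)>0$ for all $T$.

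\paragraph{The Bayes Predictor.} Let $P_\theta$ be the stationary law of the source and $\mu_\theta$ its marginal on contexts. Put $P_T=\int P_\theta\,\pi(d\theta\mid T)$ and $P=\sum_T\pi(T)P_T$. If training windows are cut from stationary realizations, the cross-entropy after a window $w\in\cA^N$ is minimized by
\[
q(a\mid w)=\frac{P(wa)}{P(w)}=\sum_T\pi(T\mid w)\,q_T(a\mid w),\qquad q_T(a\mid w)=\frac{P_T(wa)}{P_T(w)}.
\]
Write $u^-$ and $u^+$ for the first and last $D$ symbols of $w$. The CTW algorithm computes the same mixture with the factor $\mu_\theta(u^-)$ omitted from the likelihood, since it treats the initial context as uninformative. Our results are about the exact predictor $q$.

\paragraph{Generation.} Draw $\theta^0\sim\pi$ and a prompt $W_0\in\cA^N$ from $P_{\theta^0}$. To obtain $W_{t+1}$, append a symbol drawn from $q(\cdot\mid W_t)$ to $W_t$ and delete the oldest symbol. Since $P$ is stationary, $(W_t)$ is a stationary Markov chain, and any $N+1$ consecutive symbols of the text have law $P$.

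For $t\ge1$, let $\theta^t$ be drawn from the posterior given $W_t$, and let $T^t$ be the tree of $\theta^t$. This is the source that the learner believes in at time $t$. The pair $(\theta^t,W_t)$ has the same law as $(\theta^0,W_0)$.

A \emph{feature} is a fixed measurable function $Z$ of the source that takes finitely many values. Let $t=t_N$. We say that $Z$ \emph{survives} if $\Pr(Z(\theta^t)=Z(\theta^0))\to1$. We say that \emph{exactly $Z$ is remembered} if
\begin{equation}\label{eq:exactly}
\sup_{g:\cA^N\to[0,1]}\E\,\Big|\,\E[g(W_t)\mid W_0]-\E[g(W_0)\mid Z(\theta^0)]\,\Big|\longrightarrow0 .
\end{equation}
If \eqref{eq:exactly} holds with a constant $Z$, the prompt is \emph{forgotten}. Features can be estimated consistently from a window, so the prompt is not forgotten as long as a nontrivial feature survives.

\paragraph{The Finite-State Core.} The tree $\core(T)$ has as its internal nodes those strings all of whose substrings, including the string itself, are internal in $T$. A tree equals its core exactly when the current leaf and the next symbol determine the next leaf. Thus $\core(T)$ is the largest finite-state subtree of $T$. In the example above, the internal nodes $\{(),a,aa\}$ all lie in the core, whereas $\{(),a,ba\}$ has core $\{(),a\}$.

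\section{FORGETTING OF VOMCS DURING GENERATION}

Define
\[
\tau_N=\begin{cases}N^2\ln N,&A=3,\\ N^{(A+1)/2},&A\ge4.\end{cases}
\]

\begin{theorem}\label{thm:main}
There is $B=B(A,D)$ such that the following hold for every sequence $t=t_N$.
\begin{enumerate}
\item[(a)] If $t\ll N^2$, every feature survives.
\item[(b)] If $A\ge4$ and $N^2\ll t\le\tau_N/(\ln N)^B$, the core survives, and exactly the core is remembered.
\item[(c)] If $t\ll\tau_N$, the feature $\I\{T=\Tiid\}$ survives. If $t\gg\tau_N$, the prompt is forgotten.
\end{enumerate}
If the prior is instead concentrated on a single tree, then (a) still holds, and the prompt is forgotten whenever $t\gg N^2$.
\end{theorem}

The proof is completed in Appendix~\ref{app:main}. The last statement covers the FOMC learner, whose prior is concentrated on $\Tfull$. That learner can represent every source considered here. Giving positive prior weight to the smaller trees, however little, raises its forgetting time from $N^2$ to $\tau_N$.

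\paragraph{Approximate Predictors.} Suppose a model has excess cross-entropy $\varepsilon$ over $q$ after $N$ tokens. By the chain rule and Pinsker's inequality, its first $t$ generated tokens are within total variation $\sqrt{t\varepsilon/2}$ of those of $q$, jointly with the prompt. Theorem~\ref{thm:main} therefore applies to it when $t\varepsilon\to0$. This is a demanding condition, and we do not claim that trained transformers satisfy it.

\section{THEORETICAL ANALYSIS}

The window chain is not reversible, and the source varies over models of different dimensions. We bound its speed from above through posterior means, and from below through paths in the space of sources.

\subsection{Beliefs Move Slowly}

For a bounded function $\phi$ of the source, define
\[
\Delta(\phi)=\sum_{w\in\cA^N}\Delta_w(\phi),\qquad
\Delta_w(\phi)=P(w)\sum_a\frac{\Cov(\phi,\theta_{u^+}(a)\mid w)^2}{q(a\mid w)} .
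\]
The quantity $\Delta(\phi)$ is the amount by which one more token reduces the mean squared error of estimating $\phi$.

\begin{theorem}\label{thm:mart}
For all $t$ and $N$,
\[
\|\phi(\theta^t)-\phi(\theta^0)\|_2\le2\sqrt{t\Delta(\phi)}+2\big\|\phi(\theta^0)-\E[\phi(\theta^0)\mid W_0]\big\|_2 .
\]
\end{theorem}

Appending a token changes a posterior mean by a forward martingale increment, and deleting one changes it by a backward martingale increment. Neither produces a drift. The proof is in Appendix~\ref{app:mart}.

\subsection{Why the Core Is Stable}

For features of the tree, $\Delta$ is controlled by windows on which two trees are both plausible and predict differently. Put
\[
O_{T,T'}(w)=\min\{P_T(w),P_{T'}(w)\}\;h^2\big(q_T(\cdot\mid w),q_{T'}(\cdot\mid w)\big).
\]
A split at $s$ can be hidden in two ways: the children of $s$ have similar distributions, or all but one of them are rarely visited. The next theorem limits the second possibility for nodes of the core. A \emph{path} from a context is a string read after it, and its probability is the product of the transition probabilities used.

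\begin{theorem}\label{thm:cut}
Let $s$ be internal in $\core(T)$, let $b_1\in\cA$, and let $U$ be the set of contexts that end in $bs$ for some $b\ne b_1$. For every source on $T$ and every starting context, there is a path into $U$ of probability at least
\[
\Big(\prod_{r\in\cL(T)}\prod_{a\in\cA}p_r(a)\Big)^{1/(A-1)} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:cut}, finds $A-1$ paths that together use no parameter twice. Let $m(w)$ be one plus the number of positions of $w$ that do not hold a given most frequent letter. Windows with small $m(w)$ are close to a repetition loop $cc\cdots c$.

\begin{theorem}\label{thm:overlap}
\begin{enumerate}
\item[(i)] There is $B=B(A,D)$ such that, if $\core(T)\ne\core(T')$,
\[
\sum_wO_{T,T'}(w)\le CN^{-1-\kappa}(\ln N)^{B-1}.
\]
\item[(ii)] If $T'\ne\Tiid$, then for all integers $1\le m\le2N$,
\[
\sum_{w:\ m/2<m(w)\le m}O_{\Tiid,T'}(w)\le CN^{-1-\kappa}m^{-1/4}.
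\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:overlap}. By part (ii), only windows near a loop can contribute the full order $N^{-1-\kappa}$.

\subsection{How the Rest Is Lost}

Let $\K$ be the $N$-step kernel of the window chain, which replaces the whole window. Fix a letter $c$, and let $Q_\theta$ be the law of the $N$ symbols that the source $\theta$ emits after the context $c^D$. Let $\Theta(c,\delta)$ be the set of sources with positive entries such that $p_r(c)\ge\delta$ for all leaves and $h(p_r,p_{r'})\ge\delta$ for distinct leaves.

\begin{theorem}\label{thm:track}
For $\delta,\epsilon>0$ there is $\gamma>0$ such that the following holds for all large $N$ and all $\theta\in\Theta(c,\delta)$. There is a set of windows $y$, of $P_\theta$-probability at least $\gamma$, on which
\[
Q_\theta(F)\ge\epsilon\quad\Longrightarrow\quad\K(y,F)\ge\gamma\qquad\text{for all }F\subseteq\cA^N .
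\]
\end{theorem}

The entries $p_r(a)$ with $a\ne c$ may be arbitrarily small. This lets us follow the generator all the way to the boundary of the simplex, where different trees become indistinguishable. For $f:\cA^N\to[0,1]$, put
\[
\cE(f)=\E\Var(f(W_N)\mid W_0)=\|f\|_{L^2(P)}^2-\|\K f\|_{L^2(P)}^2,\qquad \bar f_T=\sum_wP_T(w)f(w).
\]

\begin{theorem}\label{thm:poincare}
Let $f=f_N$ satisfy $N\cE(f)\to0$. Then the following hold for every tree $T$.
\begin{enumerate}
\item[(i)] $f-\bar f_T\to0$ in $P_T$-probability.
\item[(ii)] $\bar f_T-\bar f_{\core(T)}\to0$.
\item[(iii)] If also $(\tau_N/N)\,\cE(f)\to0$, then $\bar f_T-f(c^N)\to0$.
\end{enumerate}
\end{theorem}

The three parts use three kinds of paths. The first stays within one tree. The second sends a single probability to zero and prunes a branch that is no longer visited. The third enters the loop $c^N$, which all trees share. The proofs are in Appendices~\ref{app:track} and~\ref{app:poincare}.

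\section{CONCLUSION}

A Bayes-optimal learner of VOMCs preserves part of its prompt for much longer than a learner of FOMCs with the same window. For $A\ge4$, the part that it preserves is the finite-state core of the context tree. Our bounds on the time of complete forgetting match up to constants, and those on the lifetime of the whole core match up to logarithmic factors. The analysis leaves open the binary alphabet, other Dirichlet parameters, and the version of CTW that ignores the initial context. It would also be interesting to measure the two lifetimes in trained transformers.

\appendix

\section{Related Work}\label{app:related}

\citet{edelman}, \citet{zhou} and \citet{feder} compare transformers with Bayes predictors on text supplied to the model. We take the source family and the prior from \citet{zhou} and study the text that the predictor produces itself.

\citet{zekri} treat generation with a finite window as a Markov chain. Their convergence bound is $(1-2\varepsilon)^{\lfloor t/N\rfloor-1}$, where $\varepsilon\le A^{-N}$ is the smallest entry of the $N$-step kernel. The preprint arXiv:2612.07486 discusses contraction and metastability of such chains for language models. When the prior is concentrated on $\Tiid$, our chain is a finite-memory P\'olya urn, studied for two colors by \citet{alajaji}.

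The closest line of work is iterated learning, in which each learner is trained on a batch produced by its predecessor. \citet{griffiths} identified the Bayesian version with a Gibbs sampler that converges to the prior. For the beta-binomial model, \citet{dks} showed that this takes order $N$ rounds with batches of size $N$, which anticipates the scale $N^2$ here. \citet{crutchfield} simulated structural drift in chains of learners of finite-state models, and \citet{riis} analyzed drift under repeated fitting of $n$-gram models. We know of no earlier result that gives the scale $\tau_N$ or identifies what is remembered beyond $N^2$. Finite-state trees are classical in source coding. \citet{martin} enlarge a tree to its finite-state closure, whereas the core is obtained by shrinking it.

Three techniques are adapted from elsewhere. Forward--backward martingale decompositions are due to \citet{lyons}. Path arguments for Dirichlet forms follow \citet{ds}, and Theorem~\ref{thm:poincare} is a form of weak Poincar\'e inequality \citep{rockner}.

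\section{Proofs of the Theorems}

\subsection{Basic Estimates}

Fix a window $w$ and a string $v$ with $|v|\le D$. Let $n_v(a)$ count the positions $D<i\le N$ at which $w_i=a$ and $w_1^{i-1}$ ends in $v$. Put $n_v=\sum_an_v(a)$ and
\[
\hat p_v(a)=\frac{n_v(a)}{n_v},\qquad k_v(a)=\frac{n_v(a)+1/2}{n_v+A/2},\qquad p^e_v=\int\prod_ap(a)^{n_v(a)}\,\mathrm{Dir}(dp),
\]
where $\hat p_v$ is uniform if $n_v=0$. Let $P^e_T(w)=\prod_{r\in\cL(T)}p^e_r$. Since $\mu_\theta\le1$, we have $P_T\le P^e_T$. Also $\sum_wP^e_T(w)=A^D$.

The function $h^2$ is jointly convex, and it is bounded by each of $2$, the KL divergence and the $\ell_1$ distance. Under the Dirichlet prior, $\sqrt p$ is uniform on the positive part of the unit sphere. Hence, for every fixed $p'$,
\begin{equation}\label{eq:ball}
\Pr\big(h^2(p,p')\le x\big)\le Cx^\kappa .
\end{equation}

Stirling's formula shows that $p^e_v$ is within constant factors of $(n_v+1)^{-\kappa}\prod_a\hat p_v(a)^{n_v(a)}$, uniformly in the counts. Let $r$ range over the leaves of a subtree rooted at $v$. Let $j$ be the second largest of the counts $n_r$, or $0$ if there is only one leaf. Then $1\le\prod_r(n_r+1)/(n_v+1)\le(j+1)^{A^D}$, and therefore
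\begin{equation}\label{eq:split}
\gamma(j+1)^{-C}e^{G}\le\frac{\prod_rp^e_r}{p^e_v}\le Ce^{G},\qquad G=\sum_rn_r\KL(\hat p_r\|\hat p_v).
\end{equation}

The Markov chain tree theorem \citep{anantharam} states that
\begin{equation}\label{eq:mctt}
\mu_\theta(u)=Y_u(\theta)\Big/\sum_{u'}Y_{u'}(\theta).
\end{equation}
Here $Y_u$ is the sum, over spanning trees of the transition graph on contexts that are directed toward $u$, of the product of the transition probabilities of their edges.

\begin{lemma}\label{lem:post}
For all $T$, $w$ and $r\in\cL(T)$, we have $\E[h^2(p_r,\hat p_r)\mid T,w]\le C/(n_r+1)$. In particular, $h^2(q_T(\cdot\mid w),\hat p_r)\le C/(n_r+1)$ for $r=T(u^+)$.
\end{lemma}
\begin{proof}
Fix $a$, and write $x=p_r(a)$, $k=k_r(a)$ and $n'=n_r+A/2$. Condition on the other leaves and on the ratios $p_r(b)/(1-x)$ for $b\ne a$. The posterior density of $x$ is proportional to
\[
x^{n'k-1}(1-x)^{n'(1-k)-1}\mu(x),\qquad\mu(x)=\mu_\theta(u^-).
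\]
Each monomial in \eqref{eq:mctt} depends on $x$ through a factor $x^i(1-x)^j$ with $i+j<A^D$, so $|x(1-x)\mu'/\mu|\le C$. Multiply the density by $(x-k)x(1-x)$ and integrate the derivative of the product. The boundary terms vanish, which gives
\[
n'\,\E(x-k)^2\le\E x+C\,\E|x-k|\le k+C\sqrt{\E(x-k)^2}.
\]
Since $k\ge1/(2n')$, it follows that $\E(x-k)^2\le Ck/n'$. Now use $(\sqrt x-\sqrt k)^2\le(x-k)^2/k$ and $\|k_r-\hat p_r\|_1\le C/n'$. The second claim follows by convexity.
\end{proof}

\subsection{The Martingale Bound}\label{app:mart}

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
For a string $x$ of any length, let $f(x)$ be the posterior mean of $\phi$ given $x$. Bayes' rule gives $f(wa)-f(w)=\Cov(\phi,\theta_{u^+}(a)\mid w)/q(a\mid w)$.

Let $V_i$ be the string of length $N+1$ that begins with $W_i$ and ends with $W_{i+1}$. It has law $P$. Because every $P_\theta$ is stationary,
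\[
\E[f(V_i)\mid W_i]=f(W_i),\qquad\E[f(V_i)\mid W_{i+1}]=f(W_{i+1}).
\]
Write
\[
f(W_t)-f(W_0)=\sum_{i<t}\big(f(V_i)-f(W_i)\big)-\sum_{i<t}\big(f(V_i)-f(W_{i+1})\big).
\]
The Markov property holds in both time directions, so the terms within each sum are orthogonal. Every term has second moment $\E f(V_0)^2-\E f(W_0)^2=\Delta(\phi)$. Thus $\|f(W_t)-f(W_0)\|_2\le2\sqrt{t\Delta(\phi)}$. The triangle inequality and the equality in law of $(\theta^t,W_t)$ and $(\theta^0,W_0)$ finish the proof.
\end{proof}

We also record a bound for $\phi=\I\{T\in\mathcal S\}$, where $\mathcal S$ is a set of trees. Let $\omega$ be the posterior probability of $\mathcal S$, and let $q_1$ and $q_0$ be the predictions conditioned on $\mathcal S$ and on its complement. The covariance in $\Delta_w$ equals $\omega(1-\omega)(q_1(a)-q_0(a))$, and $q\ge\omega(1-\omega)(q_0+q_1)$. Hence $\Delta_w(\phi)\le2P(w)\omega(1-\omega)h^2(q_0,q_1)$. Convexity, together with $P(w)\pi(T\mid w)\pi(T'\mid w)\le\min\{P_T(w),P_{T'}(w)\}$, gives
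\begin{equation}\label{eq:indicator}
\Delta_w(\I\{T\in\mathcal S\})\le2\sum_{T\in\mathcal S,\ T'\notin\mathcal S}O_{T,T'}(w).
\end{equation}

\subsection{Cuts in the Core}\label{app:cut}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $\cC$ be the set of internal nodes of $\core(T)$. It is closed under taking substrings. The \emph{state} of a context is its shortest suffix outside $\cC$. If $x\notin\cC$ then $xa\notin\cC$, so a state $x$ and a letter $a$ determine the next state. This defines a directed multigraph on the states, with edges $(x,a)$. For $v\in\cC$, a context ends in $bv$ if and only if its state does. We may therefore regard $U$ as a set of states.

We claim that at least $A-1$ edges leave any nonempty set $S$ of states that is disjoint from $U$. Call a node of $\core(T)$, internal or not, \emph{dead} if no state in $S$ ends in it. The root is not dead, and all children of a dead internal node are dead.

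Let $v$ be a shortest member of $\cC$ with at least $A-1$ dead children. There is one, because $s$ qualifies. No shorter member of $\cC$ is dead. Choose $A-1$ letters $b$ for which $bv$ is dead. If $v$ itself is dead, choose all letters except the first letter of $v$.

For each chosen $b$, all prefixes of $bv$ are nodes of $\core(T)$. Let $z_b=z_b'a_b$ be the shortest dead one, where $a_b$ is its last letter. Since $z'_b$ is not dead, some $x_b\in S$ ends in $z'_b$. The edge $(x_b,a_b)$ leads to a state that ends in $z_b$, so it leaves $S$.

Suppose that $b\ne b'$ give the same edge $(x,a)$. Then $z_b$ and $z_{b'}$ are both suffixes of $xa$, and they begin with different letters. One of them, say $z_{b'}$, is thus a proper suffix of the other, and hence a substring of $v$. It is a dead member of $\cC$, so it equals $v$. But then $v$ is dead and begins with $b'$, contrary to the choice of letters. This proves the claim.

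If the starting context lies in $U$, take the empty path. Otherwise apply Menger's theorem, which says that the maximum number of edge-disjoint directed paths equals the minimum size of an edge cut. It gives $A-1$ edge-disjoint simple paths from the starting state to $U$. Read each of them from the starting context. Each leaf $r$ of $T$ determines a state, so each pair $(r,a)$ determines an edge. No parameter $p_r(a)$ is therefore used more than once in total. The product of the $A-1$ path probabilities is at least $\prod_{r,a}p_r(a)$, and the most probable path satisfies the bound.
\end{proof}

\subsection{The Overlap Between Two Trees}\label{app:overlap}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Both sums range over subsets of $\cW_m=\{w:m(w)\le m\}$, where $m=N$ in part (i). Let $c$ denote a most frequent letter of $w$. For $w\in\cW_m$, the contexts other than $c^D$ have total count at most $Dm$. Put $\ell=\Lambda\ln(m+1)$, with a constant $\Lambda\ge2$ fixed in Step 1, and
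\[
G_T(w)=\sum_un_u\KL(\hat p_u\|\hat p_{T(u)}).
\]
Call $w$ \emph{ambiguous} if $G_T(w)\le\ell$ and $G_{T'}(w)\le\ell$. Constants do not depend on $m$.

\medskip\noindent\emph{Step 1: windows that are not ambiguous.} On these windows, \eqref{eq:split} gives $\min\{P_T,P_{T'}\}\le C(m+1)^{C-\Lambda}P^e_{\Tfull}$. We claim that
\begin{equation}\label{eq:crude}
\sum_{w\in\cW_m}P^e_{\Tfull}(w)\,h^2(q_T,q_{T'})\le Cm^CN^{-1-\kappa}.
\end{equation}
For $m\ge\sqrt N$ this holds because the left side is at most $2A^D$.

Let $m<\sqrt N$. Fix $c$, the initial context $u^-$, and a source on $\Tfull$, and put $\eta=1-\theta_{c^D}(c)$. A window in $\cW_m$ with most frequent letter $c$ visits $c^D$ at least $N/4$ times in its first half, and leaves it fewer than $m$ times. By a binomial tail bound, this has probability at most $\min\{1,e^{m-N\eta/8}\}$. If the window ends in $c^D$, Lemma~\ref{lem:post} gives $h^2(q_T,q_{T'})\le Cm/N$. Otherwise it leaves $c^D$ during its last $Dm$ steps, which has conditional probability at most $Dm\eta$ given the first half. Under the prior, $\eta\sim\mathrm{Beta}(\kappa,\frac12)$. The left side of \eqref{eq:crude} is therefore at most
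\[
C\,\E\big[\min\{1,e^{m-N\eta/8}\}\,(m/N+m\eta)\big]\le Cm(m/N)^{1+\kappa},
\]
which proves the claim. We now fix $\Lambda$ so large that the windows that are not ambiguous contribute at most $CN^{-1-\kappa}/m$.

\medskip\noindent\emph{Step 2: from ambiguous windows to sources.} Let $w$ be ambiguous. Lemma~\ref{lem:post} and the triangle inequality through $\hat p_{u^+}$ give $h^2(q_T,q_{T'})\le C\ell/(n_{u^+}+1)$. By the same lemma and Markov's inequality, the posterior given $(T',w)$ assigns probability at least $\frac12$ to the event
\begin{equation}\label{eq:near}
(n_u+\ell)\,h^2(\theta_u,\hat p_u)\le C\ell\quad\text{and}\quad(n_u+\ell)\,h^2(\theta_u,\hat p_{T(u)})\le C\ell\qquad\text{for all }u.
\end{equation}
If the letter $a$ leads from $u$ to $u'$, then $n_u(a)\le n_{u'}+1$. Hence \eqref{eq:near} implies
\begin{equation}\label{eq:flow}
(n_u+\ell)\,\theta_u(a)\le2n_u(a)+C\ell\le C(n_{u'}+\ell).
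\end{equation}

Every stationary process satisfies $\Pr(n_{u^+}\le j)\le A^D(j+1)/(N-D)$. Indeed, among $N-D$ consecutive windows, the $i$-th one to end in a given $u$ has $n_u\ge i-1$. On $\cW_m$, either $n_{u^+}\le Dm$ or $n_{u^+}\ge(N-D)/2$. Summation by parts now gives
\[
\sum_{w\in\cW_m}\frac{P_\theta(w)}{n_{u^+}+1}\le\frac{C\ell}N\qquad\text{for every }\theta .
\]
Let $\cB$ be a set of sources on $T'$ that contains every source satisfying \eqref{eq:near} for some ambiguous window in the sum. For each such window, $P_{T'}(w)\le2\int_{\cB}P_\theta(w)\,\pi(d\theta\mid T')$. The ambiguous windows thus contribute at most
\begin{equation}\label{eq:reduce}
C\ell^2\,\pi(\cB\mid T')/N .
\end{equation}

\medskip\noindent\emph{Step 3: part (i).} Take a shortest string $s$ that is internal in exactly one of the two cores. By symmetry, we may assume that this core is $\core(T')$. All proper substrings of $s$ are internal in both cores, so $s$ is a leaf of $T$.

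Suppose \eqref{eq:near} holds. Let $u^*$ be a most frequent context, and let $\rho(u)$ be the largest probability of a path from $u^*$ to $u$. It is attained by a path of length less than $A^D$, so \eqref{eq:flow} gives $n_u+\ell\ge\gamma N\rho(u)$. Let $u_1$ maximize $\rho$ among the contexts ending in $s$, and say that it ends in $b_1s$. Define $U$ as in Theorem~\ref{thm:cut}, and let $u_2\in U$ attain $R=\max_U\rho$. Since $T(u_1)=T(u_2)=s$, \eqref{eq:near} implies
\begin{equation}\label{eq:event}
R\,h^2(\theta_{u_1},\theta_{u_2})\le\epsilon:=C\ell/N .
\end{equation}

Take $\cB$ to be the union of the events \eqref{eq:event} over the finitely many triples $(u^*,u_1,u_2)$. Fix a triple, and keep the definition $R=\max_U\rho$. A best path stops on first entering $U$, so $R$ depends only on the rows $\theta_u$ with $u\notin U$. As $s$ is internal in $T'$, the row $\theta_{u_2}$ is independent of $(R,\theta_{u_1})$ under the prior. Put $\beta=1-1/\ln N$. By \eqref{eq:ball} and Theorem~\ref{thm:cut}, the probability of \eqref{eq:event} is at most
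\[
C\,\E\min\{1,(\epsilon/R)^\kappa\}\le C\epsilon^{\beta\kappa}\,\E\prod_{r,a}p_r(a)^{-\beta/2}\le C\epsilon^{\beta\kappa}(\ln N)^{A^{D+1}}.
\]
The last step is a Dirichlet integral with parameters $(1-\beta)/2$. Since $\epsilon^{\beta\kappa}\le C(\ln N/N)^\kappa$, part (i) follows from \eqref{eq:reduce}.

\medskip\noindent\emph{Step 4: part (ii).} Now $T=\Tiid$, so \eqref{eq:near} compares every row with $\hat p=\hat p_{()}$, and $\hat p(c)\ge1/(2A)$. For large $N$, any context with $n_u+\ell\ge\gamma N$ has $\theta_u(c)\ge1/(4A)$. Start from a most frequent context, append $c$ a total of $D$ times, and apply \eqref{eq:flow} at each step. This gives $n_{c^D}+\ell\ge\gamma N$.

Write $p=\theta_{c^D}$, and for $b\ne c$ put $x_b=Np(b)$ and $u_b=c^{D-1}b$. Then $h^2(p,\hat p)\le C\ell/N$, and \eqref{eq:flow} gives $n_{u_b}+\ell\ge\gamma(1+x_b)$. Using also $m(w)>m/2$, we obtain
\[
p(c)\ge\frac1{4A},\qquad\sum_{b\ne c}x_b\ge\frac m4-C\ell,\qquad h^2(\theta_{u_b},p)\le\frac{C\ell}{1+x_b}\quad(b\ne c).
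\]
Let $\cB$ be the union of these events over $c$. The contexts $c^D$ and $u_b$ end in different letters, so their rows are independent under $\pi(\cdot\mid T')$. By \eqref{eq:ball} and $\kappa\ge1$,
\[
\pi(\cB\mid T')\le C\ell^CN^{-\kappa}\int_{\sum x_b\ge m/4-C\ell}\ \prod_{b\ne c}\frac{dx_b}{x_b^{1/2}(1+x_b)^\kappa}\le C\ell^CN^{-\kappa}m^{-1/2},
\]
where the integral is over positive $x_b$. Every fixed power of $\ell$ is $O(m^{1/4})$, so part (ii) follows from \eqref{eq:reduce}.
\end{proof}

\subsection{Tracking a Source up to the Boundary}\label{app:track}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Let $T$ be the tree of $\theta$. Write $\mu=\mu_\theta$ and $\nu_u=N\mu(u)$. From any context, the source reaches $c^D$ in $D$ steps with probability at least $\delta^D$. The law of the context after $j$ steps is therefore within $Ce^{-\gamma j}$ of $\mu$, uniformly over $\Theta(c,\delta)$. For $L\ge8$, call a window \emph{good} if
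\[
n_u+1\ge\nu_u/L,\qquad|n_u(a)-n_u\theta_u(a)|\le L\sqrt{\nu_u\theta_u(a)}\qquad\text{for all }u,a.
\]

\medskip\noindent\emph{Step 1: good windows are typical.} In $2N$ symbols drawn from $P_\theta$, all windows are good with probability at least $1-C/L$. For the second condition, the deviation is a difference of two values of a martingale whose final variance is at most $2\nu_u\theta_u(a)$, so Kolmogorov's maximal inequality applies.

The first condition is automatic if $\nu_u\le L$. Otherwise, divide the positions after the first $D$ into blocks of length $\lfloor N/3\rfloor$. The counted positions of every window contain a whole block. The number of visits to $u$ in a block has mean at least $\nu_u/4$ and, by the mixing bound, variance at most $C\nu_u$. It is thus at least $\nu_u/8$, except with probability $C/L$.

Fix $L$ so that the total failure probability is at most $\epsilon\delta^D/8$. From now on, constants may depend on $\delta$ and $L$.

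\medskip\noindent\emph{Step 2: posterior weights on a good window.} If $v$ ends in a leaf $r$ of $T$, summing over contexts gives $|n_v(a)-n_vp_r(a)|\le C\sqrt{(n_v+1)p_r(a)}$. Bounding the KL divergence by the $\chi^2$ divergence, we get
\begin{equation}\label{eq:good}
n_v\KL(\hat p_v\|p_r)\le C,\qquad(n_v+1)h^2(\hat p_v,p_r)\le C,\qquad k_v(a)\ge\gamma p_r(a).
\end{equation}
The last bound follows from the second, because $k_v(a)\ge\gamma(\hat p_v(a)+1/(n_v+1))$.

Compare any tree $T'$ with $T$ using \eqref{eq:split}. A leaf $r$ of $T$ that is split in $T'$ contributes a factor at most $C$ to $P^e_{T'}/P^e_T$, because $\sum_vn_v\KL(\hat p_v\|\hat p_r)\le\sum_vn_v\KL(\hat p_v\|p_r)\le C$.

Now let $v$ be a leaf of $T'$ that is internal in $T$. Let $j_v$ be the second largest count among the leaves of $T$ below $v$. The distributions at the two most frequent such leaves are $\delta$-separated, so \eqref{eq:good} and the triangle inequality give $\sum_rn_r\KL(\hat p_r\|\hat p_v)\ge j_v\delta^2/4-C$. Hence
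\begin{equation}\label{eq:under}
P^e_{T'}\le CP^e_T\prod_ve^{-\gamma j_v},
\end{equation}
where the product is over these leaves $v$. In particular, $P(w)\le CP^e_T(w)$.

In the other direction, $P_T(wa)=P^e_T(w)\,\E[\mu_{\theta'}(u^-)\theta'_{u^+}(a)]$, where the leaves of $\theta'$ are independent with laws $\mathrm{Dir}(n_r(\cdot)+\frac12)$. A beta variable $X$ whose parameters are at least $\frac12$ satisfies $\E X^{-1/4}\le C(\E X)^{-1/4}$. By Markov's inequality and \eqref{eq:good}, with probability at least $\frac12$ we have $\theta'\ge\gamma\theta$ entrywise.

On this event, $\mu_{\theta'}\ge\gamma\mu$ by \eqref{eq:mctt}. Indeed, $Y_u(\theta')\ge\gamma Y_u(\theta)$ and $\sum_uY_u(\theta')\le C$. Also $\sum_uY_u(\theta)\ge\delta^{A^D}$, because the edges labeled $c$ contain a spanning tree directed toward $c^D$. We conclude that
\[
P(wa)\ge\gamma\,\mu(u^-)\,P^e_T(w)\,\theta_{u^+}(a).
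\]
Combining this with \eqref{eq:under}, and using $x\le\sqrt x$ for probabilities, gives
\begin{equation}\label{eq:weights}
q(a\mid w)\ge\gamma\mu(u^-)\theta_{u^+}(a),\qquad\pi(T'\mid w)\le C\mu(u^-)^{-1/2}\prod_ve^{-\gamma j_v}.
\end{equation}

\medskip\noindent\emph{Step 3: the one-step error.} Let $r=T(u^+)$ and $v=T'(u^+)$. If $v$ ends in $r$, then Lemma~\ref{lem:post} and \eqref{eq:good} give $h^2(q_{T'},p_r)\le C/(n_{u^+}+1)$. Otherwise $v$ is internal in $T$, and
\[
\|\hat p_v-\hat p_r\|_1\le C(j_v+1)/(n_r+1).
\]
This is trivial if $n_r\le j_v$, and follows from $n_v-n_r\le Cj_v$ if $n_r>j_v$. In this case we get $h^2(q_{T'},p_r)\le C(j_v+1)/(n_{u^+}+1)$. Convexity and \eqref{eq:weights} yield
\[
h^2(q(\cdot\mid w),\theta_{u^+})\le C\mu(u^-)^{-1/2}/(\nu_{u^+}+1).
\]
The elementary bound $x\ln x-x+1\le C(1+\ln^+x)(\sqrt x-1)^2$ and the first part of \eqref{eq:weights} turn this into
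\[
\KL(\theta_{u^+}\|q(\cdot\mid w))\le\frac{C}{\mu(u^-)(\nu_{u^+}+1)}\qquad\text{for good }w.
\]
The factor $1/\mu(u^-)$ cancels on averaging:
\begin{equation}\label{eq:risk}
\sum_{w\text{ good}}P_\theta(w)\,\KL(\theta_{u^+}\|q(\cdot\mid w))\le C\sum_{u,u'}\frac{\mu(u')+Ce^{-\gamma N}}{N\mu(u')+1}\le\frac CN .
\end{equation}

\medskip\noindent\emph{Step 4: a block of $N$ steps.} Let $\widetilde\K$ be the $N$-step kernel of the generator that uses $q$ on good windows and $\theta_{u^+}$ on the others. By \eqref{eq:risk} and the chain rule, $\E_{y\sim P_\theta}\KL(P_\theta(\cdot\mid y)\|\widetilde\K(y,\cdot))\le C$. Let $\mathcal G_y$ be the set of continuations of $y$ along which all windows are good. The kernels $\K(y,\cdot)$ and $\widetilde\K(y,\cdot)$ agree on $\mathcal G_y$.

The window $y$ ends in $c^D$ with probability at least $\delta^D$, and in that case $P_\theta(\cdot\mid y)=Q_\theta$. By Step 1 and Markov's inequality, there is a set of such $y$, of probability at least $\delta^D/2$, on which
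\[
Q_\theta(\mathcal G_y)\ge1-\epsilon/2,\qquad\KL(Q_\theta\|\widetilde\K(y,\cdot))\le C.
\]
If $Q_\theta(F)\ge\epsilon$, then $Q_\theta(F\cap\mathcal G_y)\ge\epsilon/2$. Data processing gives $\K(y,F)\ge\widetilde\K(y,F\cap\mathcal G_y)\ge e^{-2(C+1)/\epsilon}$.
\end{proof}

\subsection{Paths Between Sources}\label{app:poincare}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Put $\cE_\theta=\E_{y\sim P_\theta}\Var_{\K(y,\cdot)}(f)$, so that $\cE(f)=\int\cE_\theta\,d\pi$. Let $M(\theta)$ be the smallest median of $f$ under $Q_\theta$. It is also defined for sources with zero entries.

Let $\theta\in\Theta(c,\delta)$, and let $\theta'$ be any source with $\max_uh(\theta_u,\theta'_u)\le1/(4\sqrt N)$. We claim that
\begin{equation}\label{eq:local}
|M(\theta)-M(\theta')|^2\le C\cE_\theta .
\end{equation}
The Hellinger affinity of $Q_\theta$ and $Q_{\theta'}$ is at least $(1-1/(32N))^N\ge31/32$, so their total variation distance is at most $\frac14$. Suppose $M(\theta)<M(\theta')$. The events $\{f\le M(\theta)\}$ and $\{f\ge M(\theta')\}$ both have $Q_\theta$-probability at least $\frac14$. By Theorem~\ref{thm:track}, $\cE_\theta\ge\gamma^3|M(\theta)-M(\theta')|^2$. The opposite case is symmetric.

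We use the coordinates $z=(z_r)_{r\in\cL(T)}$, where $z_r=(\sqrt{p_r(a)})_{a\ne c}$ lies in the positive part of the unit ball of $\mathbb R^{A-1}$. In these coordinates the prior density is bounded below, so $\int\cE_z\,dz\le C\cE(f)$. Where $p_r(c)\ge\delta$, the Hellinger distance is at most a constant times the Euclidean distance. Each segment below can therefore be crossed in $J=\lceil C\sqrt N\rceil$ steps to which \eqref{eq:local} applies.

\medskip\noindent\emph{Part (i).} Let $\Omega$ be the set of sources on $T$ with positive entries and pairwise distinct $z_r$. It is open and has full measure. It is connected, because it is a convex open set with finitely many subspaces of codimension $A-1\ge2$ removed.

Any closed ball $H\subset\Omega$ lies in some $\Theta(c,\delta)$. Let $z$ and $z'$ be independent and uniform on $H$, and put $z^{(j)}=z+(j/J)(z'-z)$. Each $z^{(j)}$ has density at most $C$, since one of $z,z'$ has coefficient at least $\frac12$. By \eqref{eq:local} and Cauchy--Schwarz,
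\[
\E|M(z)-M(z')|^2\le CJ\sum_{j<J}\E\,\cE_{z^{(j)}}\le CN\cE(f)\longrightarrow0 .
\]
So $M$ minus its average over $H$ tends to zero in measure on $H$. The averages over two overlapping balls differ by $o(1)$. By connectedness, there are numbers $\alpha_N$ such that $M-\alpha_N\to0$ in probability under $\pi(\cdot\mid T)$.

For $\theta\in H$ all entries are bounded below, so $P_\theta\le CQ_\theta$ on $\cA^N$. If $P_\theta(|f-M(\theta)|>\epsilon)>\epsilon$, then Theorem~\ref{thm:track}, applied as in the proof of \eqref{eq:local}, gives $\cE_\theta\ge\gamma(H,\epsilon)$. The prior mass of such $\theta\in H$ tends to zero. Hence $f-\alpha_N\to0$ in $P_T$-probability, and we may take $\alpha_N=\bar f_T$. This proves (i). It also shows that $M-\bar f_T\to0$ in measure, for every choice of $c$.

\medskip\noindent\emph{Part (ii).} Let $x$ be internal in $T$ but not in $\core(T)$. Let $T'$ be obtained by pruning $T$ so that $x$ becomes a leaf. This does not change the core, and repeated pruning ends at the core. It thus suffices to show $\bar f_T-\bar f_{T'}\to0$.

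Let $r$ be a shortest substring of $x$ that is not internal in $T$. It is a leaf of $T$. It is not a suffix of $x$, so $ry$ is a substring of $x$ for some letter $y$. Being shorter than $x$, the string $r$ is also a leaf of $T'$. Choose $c\ne y$.

Assign distinct points of the open unit ball to the strings in $\cL(T)\cup\cL(T')$, with all coordinates positive except for $z_r(y)=0$. Let every coordinate exceed its assigned value by an amount in $(0,\xi]$. For small $\xi$ and $\delta$, this defines boxes $H$ and $H'$ of sources on $T$ and $T'$, both contained in $\Theta(c,\delta)$.

For $z\in H$, let $z^\circ$ be $z$ with $z_r(y)$ set to zero. Lower this coordinate in steps of $\xi/J$, with a possibly shorter last step. Each step starts at a point of $H$ that is a translate of $z$, so \eqref{eq:local} gives
\[
\int_H|M(z)-M(z^\circ)|^2\,dz\le CJ^2\cE(f)\longrightarrow0 .
\]
The same holds on $H'$. A source $z^\circ$ started from $c^D$ never produces $ry$, so it never visits a context ending in $x$. Thus $Q_{z^\circ}$ depends only on the leaves common to $T$ and $T'$, and $M(z^\circ)$ is the same function of these leaves in both boxes. This function is close in measure to both $\bar f_T$ and $\bar f_{T'}$, which proves (ii).

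\medskip\noindent\emph{Part (iii).} Let $r=T(c^D)$. Draw $z_r$ uniformly from the positive part of the shell $\frac14\le|z_r|\le\frac12$. Draw the other leaves independently and uniformly from fixed disjoint closed balls in the positive part of $\{\frac12<|\cdot|<1\}$. Let $z^{(j)}$ be $z$ with $z_r$ multiplied by $j/J$. The sources $z^{(j)}$ with $j\ge1$ all lie in one set $\Theta(c,\delta)$. The source $z^{(0)}$ repeats $c$ forever, so $M(z^{(0)})=f(c^N)$.

Put $\sigma_j=(J/j)^{A-2}$. By \eqref{eq:local} and Cauchy--Schwarz,
\[
|M(z)-f(c^N)|^2\le C\Big(\sum_{j=1}^J\sigma_j\Big)\sum_{j=1}^J\frac{\cE_{z^{(j)}}}{\sigma_j}.
\]
The density of $z^{(j)}$ is at most $C(J/j)^{A-1}$ and is supported where $j/(4J)\le|z_r|\le j/(2J)$. For any given point, the indices $j$ that satisfy this condition have $\sum1/j\le2$. The last sum therefore has expectation at most $CJ\cE(f)$, and
\[
\E|M(z)-f(c^N)|^2\le CJ^{A-1}\Big(\sum_{j=1}^Jj^{2-A}\Big)\cE(f)\le C\,\frac{\tau_N}N\,\cE(f)\longrightarrow0 .
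\]
Since $M-\bar f_T\to0$ in measure, (iii) follows.
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An infinite sample almost surely determines the array $(\theta_u)_u$. The array almost surely determines the tree, because distinct leaves carry distinct distributions. By martingale convergence, the last term in Theorem~\ref{thm:mart} thus tends to zero for every fixed bounded $\phi$.

\medskip\noindent\emph{Part (a).} Lipschitz functions of the array that vanish unless all entries are at least some $\delta>0$ are dense in $L^2(\pi)$. Since $\theta^t\sim\pi$, it suffices to show $\Delta(\phi)=O(N^{-2})$ for each such $\phi$.

Let $F$ be the set of windows with $n_u(a)\ge\gamma_0N$ for all $u,a$, where $\gamma_0=\delta^{D+1}/(4D+4)$. Under any source in the support of $\phi$, each block of $D+1$ symbols equals $ua$ with conditional probability at least $\delta^{D+1}$. Hence $P_\theta(F^c)\le Ce^{-\gamma N}$ for these sources. Since $\Delta_w(\phi)\le P(w)\E[\phi^2\mid w]$, the windows outside $F$ contribute an exponentially small amount.

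For $w\in F$, put $X=\max_{u,a}|\theta_u(a)-\hat p_u(a)|$ and $V=\E[X^2\mid w]$. The covariances in $\Delta_w$ are at most $CV$ in absolute value, and $q(a\mid w)\ge\gamma_0-\sqrt V$. This gives $\Delta_w(\phi)\le CP(w)V^2$ when $\sqrt V\le\gamma_0/2$. The same bound holds otherwise because $\phi$ is bounded. Under each source, $n_u(a)-n_u\theta_u(a)$ is a sum of at most $N$ bounded martingale increments. Azuma's inequality gives
\[
\sum_{w\in F}P(w)V^2\le\E[X^4\,\I\{W_0\in F\}]\le CN^{-2}.
\]

\medskip\noindent\emph{Survival in (b) and (c) for $A\ge4$.} Here $\tau_N=N^{1+\kappa}$. By \eqref{eq:indicator} and Theorem~\ref{thm:overlap}(i), the indicator of each possible core has $\Delta\le C(\ln N)^{B-1}/\tau_N$. Summing Theorem~\ref{thm:overlap}(ii) over $m=1,2,4,\dots$ gives $\Delta(\I\{T=\Tiid\})\le C/\tau_N$. Now apply Theorem~\ref{thm:mart}.

\medskip\noindent\emph{Survival in (c) for $A=3$.} For a memoryless source $p$, let $\eta=1-\max_ap(a)$. Define
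\[
\psi(\eta)=\max\Big\{0,\ 1+\frac{2\ln\eta}{\ln N}\Big\},\qquad\phi=\I\{T=\Tiid\},\qquad\phi_N=\phi\,\psi(\eta).
\]
Since $\phi_N\to\phi$ in $L^2(\pi)$, it suffices to prove $\Delta(\phi_N)\le C/(N^2\ln N)$. Let a subscript $0$ denote conditioning on $\Tiid$. Put $\omega=\pi(\Tiid\mid w)$ and $\bar\psi(w)=\E_0[\psi\mid w]$. Then
\[
\Cov(\phi_N,\theta_{u^+}(a)\mid w)=\omega\Cov_0(\psi,p(a)\mid w)+\bar\psi(w)\Cov(\phi,\theta_{u^+}(a)\mid w).
\]
We have $q\ge\omega q_{\Tiid}$. The posterior on $\Tiid$ is Dirichlet, so $\Var_0(p(a)\mid w)\le q_{\Tiid}(a\mid w)/N$. Therefore
\begin{equation}\label{eq:ternary}
\Delta(\phi_N)\le\frac CN\,\E_0\Var_0(\psi\mid W_0)+2\sum_w\bar\psi(w)^2\Delta_w(\phi).
\end{equation}

In the last sum, the windows with $m(w)>N^{1/4}$ contribute $O(N^{-2-1/16})$, by \eqref{eq:indicator} and Theorem~\ref{thm:overlap}(ii). For the others, use $\Delta_w(\phi)\le CP_{\Tiid}(w)$. Because $\psi$ vanishes for $\eta\le N^{-1/2}$, they contribute at most
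\[
C\,{\Pr}_0\big(\eta>N^{-1/2},\ m(W_0)\le N^{1/4}\big)\le Ce^{-\gamma\sqrt N}.
\]

For the first term, estimate $\psi(\eta)$ by $\psi(\hat\eta)$, where $\hat\eta=(m(W_0)-1)/N$. Given $p$, we have $\E(\hat\eta-\eta)^2\le\sum_ap(a)(1-p(a))/N\le2\eta/N$. Put $\eta_*=\max\{\eta,N^{-1/2}\}$. Except with probability $Ce^{-\gamma\sqrt N}$, we have $\max\{\hat\eta,N^{-1/2}\}\ge\eta_*/2$, and then
\[
|\psi(\hat\eta)-\psi(\eta)|\le\frac{4|\hat\eta-\eta|}{\eta_*\ln N}.
\]
For $A=3$, \eqref{eq:ball} gives $\Pr_0(\eta\le x)\le Cx$, so $\E_0[1/\eta_*]\le C\ln N$. It follows that $\E_0\Var_0(\psi\mid W_0)\le C/(N\ln N)$, and \eqref{eq:ternary} gives the required bound.

\medskip\noindent\emph{Forgetting.} Let $t\gg N^2$, and let $g=g_N:\cA^N\to[0,1]$ be arbitrary. The sum $\sum_j\cE(\K^jg)$ telescopes and is at most one. Hence some $j<\lfloor t/N\rfloor$ gives a function $f=\K^jg$ with $\cE(f)\le1/\lfloor t/N\rfloor$. Put $t'=t-jN$. By the Markov property,
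\[
\E[g(W_t)\mid W_0]=\E[f(W_{t'})\mid W_0,\theta^0].
\]
By Theorem~\ref{thm:poincare}(i) and (ii), $f(W_{t'})-\bar f_{\core(T^{t'})}\to0$ in $L^1$.

If $t\gg\tau_N$, Theorem~\ref{thm:poincare}(iii) shows that all the numbers $\bar f_T$ agree up to $o(1)$. Their prior average is $\E g(W_0)$, so the prompt is forgotten.

In the range of (b), the core survives at both times $t'$ and $t$. Survival at $t'$ gives $\E[g(W_t)\mid W_0]-\bar f_{\core(T^0)}\to0$ in $L^1$. For each possible core $S$, this and survival at $t$ give
\[
\bar f_S=\E[g(W_t)\mid\core(T^0)=S]+o(1)=\E[g(W_t)\mid\core(T^t)=S]+o(1).
\]
By stationarity, the last expectation equals $\E[g(W_0)\mid\core(T^0)=S]$. This proves \eqref{eq:exactly} for the core.

Finally, suppose that the prior is concentrated on one tree. The proof of (a) is unchanged. The proofs of Theorem~\ref{thm:track} and Theorem~\ref{thm:poincare}(i) need positive prior mass only on the true tree. For $t\gg N^2$ they give $f(W_{t'})-\E g(W_0)\to0$ in $L^1$, so the prompt is forgotten.
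\end{proof}

\end{document}
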